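# Bayesian Optimisation with Unknown Hyper-Parameters: Near-Optimal Regret without an Upper Bound on the Length Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and de Freitas bounded the regret of expected improvement when the kernel length scales are estimated inside a box. They require the objective to belong to the reproducing kernel Hilbert space of the longest admissible length scales. We remove both the upper end of the box and this requirement. After an initial grid design, and with one fixed short-range term added to the kernel, expected improvement has regret $\tilde O\big((T/\prod_j\theta^L_j)^{1/2}+\xi T\big)$ for every estimator or sampler of the length scales. Here $\theta^L$ is their lower bound and $\xi$ is an unknown approximation error. The exponent of $\prod_j\theta^L_j$ is optimal, and the bound gives the minimax rate, up to logarithms, for Matérn objectives of every smoothness and dimension. We also strengthen the guarantee for the unmodified algorithm.

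## 1 Introduction

Most implementations of Bayesian optimisation refit the hyper-parameters of a Gaussian process (GP) after every evaluation, or average over samples of them [16], and then maximise expected improvement (EI). This loop can reinforce its own mistakes. A length scale that is too long hides a narrow peak, and the data that would correct it are never collected [5, 21].

Wang and de Freitas [21], extending Bull [5] to noisy observations, prevent this by confining the length scales to a box $\theta^L\le\theta\le\theta^U$. They assume that the objective lies in the reproducing kernel Hilbert space (RKHS) of $\theta^U$. Their regret bound is $\tilde O(\gamma_T^{3/2}\sqrt T)$, where $\gamma_T$ is the maximum information gain at $\theta^L$. Tran-The et al. [18] obtain $\tilde O(\gamma_T\sqrt T)$ for a known kernel, and Li and Luo [11] obtain it for learned hyper-parameters.

For Matérn smoothness $s\le d/2$, even $\gamma_T\sqrt T$ is not sublinear. Stronger regularisation gives GP-UCB the rate $T^{(s+2d)/(2s+2d)}$ [22], which still exceeds the lower bound $T^{(s+d)/(2s+d)}$ [15]. The lower bound is attained, up to logarithms, by algorithms that eliminate points or fit separate models on pieces of the domain [12, 13, 14, 19].

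Other treatments of unknown hyper-parameters prescribe how they are chosen. Berkenkamp et al. [3] and Ziomek et al. [23] need no lower bound on the length scale, but inherit the suboptimal guarantee of GP-UCB. Wang [20] analyses maximum likelihood when the objective is drawn from the prior.

We show that EI, computed from the exact posterior on all the data, has optimal regret up to logarithms however the length scales above $\theta^L$ are chosen. To our knowledge, no earlier frequentist bound allows arbitrary estimates that are unbounded above.

## 2 Bayesian optimisation

Let $\mathcal X\subseteq[0,1]^d$ be compact. The objective $f:\mathcal X\to[-F,F]$ is measurable and attains its maximum at $x^*$. In round $t\le T$ we select $x_t\in\mathcal X$ and observe $y_t=f(x_t)+\epsilon_t$.

Throughout, $L=\log(eT)$ and $\operatorname{vol}(\theta)=\prod_j\theta_j$. Products, quotients and inequalities of vectors are coordinatewise.

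### 2.1 Bayesian optimisation with Gaussian processes

We use kernels $k^\theta(x,x')=\kappa((x-x')/\theta)$, where $\kappa(z)=\int e^{\mathrm i\omega\cdot z}S(\omega)\,d\omega$ for a probability density $S$. For the squared exponential (SE) kernel, $S$ is standard normal. For the Matérn kernel of smoothness $s>0$, $S(\omega)\propto(2s+|\omega|^2)^{-s-d/2}$.

Given a kernel $k$ and $n$ observations, let $\mathbf K=[k(x_i,x_l)]_{i,l\le n}$ and $\mathbf k(x)=[k(x_i,x)]_{i\le n}$. With noise variance $\sigma^2>0$, the *weights*, posterior mean and posterior variance are
$$v(x)=(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k(x),\qquad \mu_n(x)=v(x)^{\mathsf T}y_{1:n},\qquad \sigma_n(x)^2=k(x,x)-v(x)^{\mathsf T}\mathbf k(x).$$
As in [21], the incumbent is $\mu^+=\max_{\mathcal X}\mu_n$, and EI carries a scale $\nu>0$:
$$\alpha(x)=\mathbb E\big(\mu_n(x)-\mu^++\nu\sigma_n(x)Z\big)_+=\nu\sigma_n(x)\,\tau\!\Big(\frac{\mu_n(x)-\mu^+}{\nu\sigma_n(x)}\Big).\tag{1}$$
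Here $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $\tau(z)=z\Phi(z)+\phi(z)$.

### 2.2 An algorithm suggested by the analysis

> **Algorithm 1.** EI on $\mathcal X=[0,1]^d$ with no upper bound on the length scales.
>
> **Input:** $T$, $\delta\in(0,1)$, $\theta^L\in(0,1]^d$ and $c_2\ge c_1>0$.
>
> 1. Set $h=\theta^L/L^4$. Evaluate $f$ once at each of the $n_0$ points of the grid $\mathcal X\cap\prod_jh_j\mathbb Z$, stopping if the budget runs out.
> 2. For $t=n_0+1,\dots,T$:
>    - By any method, choose a non-empty list of at most $T$ pairs $(a,\theta)$ with $0\le a\le T$ and $\theta\ge\theta^L$.
>    - Choose $\nu_t$ with $c_1\le\nu_t/\big(L^{3d}\log^{1/2}(eT/\delta)\big)\le c_2$.
>    - For each pair, compute (1) with the kernel $a\,k^\theta_{\rm SE}+k^h_{\rm SE}$. Query a maximiser $x_t$ of the average.

A list of length one covers point estimates such as maximum likelihood. Longer lists cover Monte Carlo integration over the hyper-parameters [16].

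Sums of a long-range and a short-range kernel are a familiar modelling device [2]. Here the fixed term takes over the role of $\theta^U$. The estimated term may be much larger than the fixed one, and it can carry errors across the whole domain. The grid limits this effect.

## 3 Theoretical analysis

We fix some terminology before stating the results.

### 3.1 Background: Regret

The instantaneous regret is $r_t=f(x^*)-f(x_t)$. The cumulative regret $R_T=\sum_{t\le T}r_t$ includes the cost of any initial design.

### 3.2 Background: Sub-Gaussian noise

For some filtration $(\mathcal F_t)$, the query $x_t$ is $\mathcal F_{t-1}$-measurable and $\epsilon_t$ is $\mathcal F_t$-measurable. We assume $\mathbb E[e^{\eta\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\eta^2\sigma^2/2}$ for all real $\eta$. Independence is not needed.

### 3.3 Background: Information gain

Fix a *reference kernel* $k^\circ$. For $Q\subseteq\mathcal X$ let
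$$\gamma_t(Q)=\sup_{x_1,\dots,x_t\in Q}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K^\circ),\qquad\gamma_t=\gamma_t(\mathcal X).$$

We also need a local version. Let $\rho=C_0L^{3/2}$, where the constant $C_0\ge1$ is fixed in Lemma 4. Given a scale $h\in(0,\infty)^d$, tile space with half-open boxes of sides $\rho h_j$, starting at the origin. Their non-empty intersections with $\mathcal X$ are the *cells*, and $M$ is their number. Put
$$\Gamma_t=1+\max_{Q\text{ a cell}}\gamma_t(Q),\qquad W(x)=\{x'\in\mathcal X:|(x'-x)_j|\le\rho h_j\text{ for all }j\}.$$
The *window* $W(x)$ meets at most $3^d$ cells. The GP itself is never partitioned.

### 3.4 Background: Reproducing kernel Hilbert spaces

Let $\mathcal H_\theta$ be the RKHS of $k^\theta$ on $\mathbb R^d$, with norm $\|\cdot\|_\theta$. Its elements satisfy $\|g\|_\infty\le\|g\|_\theta$. Every element of the RKHS on $\mathcal X$ extends to $\mathcal H_\theta$ with the same norm.

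In place of RKHS membership, we measure the distance from $f$ to a *Gaussian blur*
$$\mathcal G_h\psi(x)=\mathbb E\,\psi(x+hZ),\qquad Z\sim\mathcal N(0,\mathbf I_d).$$

### 3.5 Main results

**Theorem 1.** *Let $\mathcal X=[0,1]^d$ and $h=\theta^L/L^4$. Suppose that $|f-\mathcal G_h\psi|\le\xi$ on $\mathcal X$ for some measurable $\psi$ with $\|\psi\|_\infty\le B$. Then, however the hyper-parameters are chosen in Algorithm 1, with probability at least $1-\delta$,*
$$R_T\le C\,L^{6d+1}\left(\sqrt{\frac{T\log(eT/\delta)}{\operatorname{vol}(\theta^L)}}+\xi T\right).$$
*The constant $C$ depends only on $d,\sigma,F,B,c_1,c_2$. The algorithm uses none of $F$, $B$ and $\xi$.*

For the SE kernel, the information gain at $\theta^L$ is of order $1/\operatorname{vol}(\theta^L)$ up to logarithms, as long as this is at most $T$. Its exponent in the regret bound is $3/2$ in [21], $1$ in [11], and $1/2$ here. The bound of [21] also contains $C_2=\operatorname{vol}(\theta^U)/\operatorname{vol}(\theta^L)$, which would be infinite for Algorithm 1.

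The second result concerns the model of [21] itself, with no added term and no grid.

**Theorem 2.** *Let $\mathcal X$ be compact and let $k^\theta$ be SE or Matérn. Take $h=\theta^U$ and $k^\circ=k^{\theta^L}$. Let $\beta_t>0$ be deterministic and non-decreasing, with $\beta_t^2\ge\Gamma_{t-1}+\log(M/\delta)$. In each round, let $x_t$ maximise (1), or its average over at most $T$ length scales, chosen arbitrarily in $[\theta^L,\theta^U]$, with $c_1\beta_t\le\nu_t\le c_2\beta_t$.*

*Suppose that for every $x\in\mathcal X$ some $g$ with $\|g\|_{\theta^U}\le B\beta_1$ satisfies $|f-g|\le\xi$ on $W(x)$. Then, with probability at least $1-\delta$,*
$$R_T\le C\Big(\beta_T\sqrt{L\gamma_TT}+L^{3/2}\sqrt{\Gamma_T}\;\xi T\Big).$$
*Here $C$ may also depend on $\kappa$ and $C_2$.*

The assumption of [21] corresponds to $\xi=0$. The horizon-free choice $\beta_t^2=1+\gamma_{t-1}+\log\big(\prod_j(1+1/\theta_j^U)/\delta\big)$ is always admissible, and it gives the order found in [11].

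Theorem 2 goes further in two ways. First, the scale needs only the information gain of one cell. For the SE kernel and bounded $C_2$, this is $O(L^{2d+1})$ however short the length scales are. Second, the misspecification may be unknown, whereas the enlarged confidence bounds of [4, 10] take it as an input. Domain splitting achieves a smaller coefficient of $\xi T$ [14], with a different algorithm.

Say that $f_0:\mathbb R^d\to[-F,F]$ has *smoothness* $(s_1,\dots,s_d)$ if, for some integer $r>\max_js_j$, its $r$-th difference with any step $z$ in coordinate $j$ is bounded by $F|z|^{s_j}$. Put $q=\sum_j1/s_j$.

**Corollary 1.** *The following hold with probability at least $1-\delta$.*

*(a) If $f$ lies in the SE space $\mathcal H_{\theta^*}$ for an unknown $\theta^*\ge\theta^L$, Algorithm 1 has $R_T=\tilde O\big(\sqrt{T/\operatorname{vol}(\theta^L)}\big)$.*

*(b) Let $f$ be uniformly within $\xi_0$ of a function of smoothness $(s_1,\dots,s_d)$. With $\theta^L_j=T^{-1/(s_j(2+q))}$, Algorithm 1 has*
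$$R_T=\tilde O\big(T^{(1+q)/(2+q)}+\xi_0T\big).$$
*In particular, $R_T=\tilde O(T^{(s+d)/(2s+d)})$ if $f$ lies in a Matérn RKHS of smoothness $s$ with unknown length scales and norm.*

*(c) The rule of Theorem 2 attains the rates in (b) on every compact $\mathcal X$. It suffices to use the SE kernel, $\theta^U_j=T^{-1/(s_j(2+q))}$, bounded $C_2$ and $\nu_t\asymp L^d\log^{1/2}(eT/\delta)$.*

The Matérn rate matches the lower bound of [15]. The rate in (a) is also optimal, by Proposition 4.

The proofs, given in the appendix, have three parts.

First, the weights $v_i(x)$ are negligible when $x_i$ is more than $\rho$ length scales from $x$, for every design (Lemma 4). A single kernel therefore has confidence intervals governed by local information gain (Proposition 1).

Second, consider the estimated term of Algorithm 1. If its range covers about $V$ cells, it can accumulate errors of total size $\sqrt V$. The grid, however, forces its effect on the weights to be of size $1/\sqrt V$. The two factors cancel, which removes $\theta^U$ (Proposition 2).

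Third, misspecification widens the valid interval by $\xi\sqrt N$ standard deviations once a cell holds $N$ points, so optimism is eventually lost. By then the fullest cell contains many good queries, and they keep the incumbent high. Each further doubling of $N$ costs only $\tilde O(\xi\sqrt{\Gamma_T})$ per round (Proposition 3).

## 4 Conclusion

An upper bound on the length scales is not needed for EI to have near-optimal regret, provided the kernel retains a short-range term and the search starts from a grid.

The results have limits. They show that estimation does no harm, and they do not show that it helps. The minimax tuning uses the horizon and the smoothness, and the powers of $\log T$ are large. The optimal rates for Matérn objectives use SE surrogates, and we do not obtain them for a Matérn surrogate on a fixed box.

## A Proofs

Positive constants $c,C$ may change from line to line and have the dependence allowed by the relevant theorem. We write $\|\cdot\|_\circ$ and $\sigma_n^\circ$ for the norm and posterior standard deviation of the reference kernel, and $u_t=\sigma^\circ_{t-1}(x_t)$.

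For Theorem 2 we set $n_0=0$. For Theorem 1 we set
$$k^\circ=k^h_{\rm SE},\qquad\beta_t\equiv\beta=L^d\log^{1/2}(eT/\delta),\qquad p=\lceil20dL\rceil.$$
Since $R_T\le2FT$ and $n_0\le2^dL^{4d}/\operatorname{vol}(\theta^L)$, Theorem 1 is immediate if $T$ is bounded or $n_0>T$. In its proof we may therefore assume
$$\max\{M,1/\operatorname{vol}(h)\}\le n_0\le T,\qquad T^{-4}\le\sigma^2,\qquad L^4\ge4dp^2\rho.\tag{2}$$

### A.1 Concentration

**Lemma 1.** *Let $\mathbf K$ be the SE kernel matrix of at most $T$ points in a box whose sides are at most $C\rho$ length scales. If $\lambda\ge T^{-4}$, then $\log\det(\mathbf I+\lambda^{-1}\mathbf K)\le CL^{2d+1}$.*

*Proof.* Rescale to unit length scales and split the box into $O(L^d)$ cubes of side $\sqrt L$. By Fischer's inequality the log-determinant is subadditive over these cubes. Centre one of them at the origin, so that $|z|^2\le dL$ on it, and expand
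$$\kappa(z-z')=e^{-|z|^2/2-|z'|^2/2}\sum_{l\ge0}\frac{(z\cdot z')^l}{l!}.$$
The terms with $l<l_0=\lceil(2d+5)L\rceil$ form a kernel of rank at most $l_0^d$. The remainder is positive semi-definite, with diagonal
$$\mathbb P(\mathrm{Poisson}(|z|^2)\ge l_0)\le e^{2dL-l_0}\le T^{-5}.$$
For positive semi-definite matrices, $\log\det(\mathbf I+\mathbf A+\mathbf B)\le\log\det(\mathbf I+\mathbf A)+\operatorname{tr}\mathbf B$. Hence the cube contributes at most $l_0^d\log(1+T^5)+1$. ∎

**Lemma 2.** *Put $\lambda=T^{-4}$ for Theorem 1 and $\lambda=\sigma^2$ for Theorem 2. With probability at least $1-\delta$, we have $\max_{i\le T}|\epsilon_i|\le CT\beta_1$ and*
$$\Big|\sum_{i<t,\ x_i\in Q}\epsilon_ig(x_i)\Big|\le C\beta_t\Big(\lambda\|g\|_\circ^2+\sum_{i<t,\ x_i\in Q}g(x_i)^2\Big)^{1/2}\tag{3}$$
*for all $t\le T$, all cells $Q$ and all $g$ in the reference RKHS.*

*Proof.* With probability at least $1-\delta/2$, every $|\epsilon_i|$ is at most $\sigma\sqrt{2\log(4T/\delta)}\le CT\beta_1$.

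For (3) we use the self-normalised inequality of [1] (see also [22]). Let $\varphi_i$ be predictable elements of a separable Hilbert space, and put $\mathbf V_n=\sum_{i\le n}\varphi_i\otimes\varphi_i$. With probability at least $1-\delta'$, for all $n$,
$$\Big\|(\lambda+\mathbf V_n)^{-1/2}\sum_{i\le n}\epsilon_i\varphi_i\Big\|^2\le\sigma^2\big(\log\det(\mathbf I+\lambda^{-1}\mathbf V_n)+2\log(1/\delta')\big).$$
Apply this in each cell with $\varphi_i=k^\circ(x_i,\cdot)\mathbf 1\{x_i\in Q\}$ and $\delta'=\delta/(2M)$. For $n=t-1$ the right side is at most $C\beta_t^2$. This follows from Lemma 1 for Theorem 1, and from the assumption on $\beta_t$ for Theorem 2. Cauchy–Schwarz gives (3). ∎

We work on this event from now on. All remaining steps of the upper bounds are deterministic, so they hold for all hyper-parameters at once.

### A.2 Supporting lemmas

For any kernel $k$, completing the square shows that
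$$\sigma_n(x)^2=\min_{w\in\mathbb R^n}\Big\|k(x,\cdot)-\sum_iw_ik(x_i,\cdot)\Big\|_k^2+\sigma^2\|w\|^2,\tag{4}$$
with minimiser $v=v(x)$. The function $g_x=k(x,\cdot)-\sum_iv_ik(x_i,\cdot)$ satisfies
$$g_x(x_i)=\sigma^2v_i,\qquad\|g_x\|_k^2+\sigma^2\|v\|^2=\sigma_n(x)^2,\qquad g(x)-\sum_iv_ig(x_i)=\langle g,g_x\rangle_k.\tag{5}$$

**Lemma 3.**

*(a) If $\theta'\le\theta$, then $\|g\|^2_{\theta'}\le\frac{\operatorname{vol}(\theta)}{\operatorname{vol}(\theta')}\|g\|_\theta^2$ and $\sigma_n(x;\theta)^2\le\frac{\operatorname{vol}(\theta)}{\operatorname{vol}(\theta')}\sigma_n(x;\theta')^2$.*

*(b) For $n\le T$, we have $cT^{-1/2}\le\sigma_n(x;\theta)\le1$.*

*(c) We have $\sum_{t\le T}u_t^2\le C\gamma_T$ and $\gamma_T\le M\Gamma_T$. For each cell $Q$, $\sum_{t\le T,\,x_t\in Q}u_t^2\le C\Gamma_T$.*

*(d) The matrix of $k^h_{\rm SE}$ on the grid has eigenvalues in $[c,C]$. In particular, $u_t\ge c$ for $t\le n_0$.*

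*Proof.* (a) The spectral density of $k^\theta$ is $\operatorname{vol}(\theta)S(\theta\omega)$, and $S$ is radially non-increasing. So $\frac{\operatorname{vol}(\theta)}{\operatorname{vol}(\theta')}k^{\theta'}-k^\theta$ is positive semi-definite. This gives the norm inequality, which is Lemma 4 of [5]. With (4) it also gives the variance inequality.

(b) We have $1=g_x(x)+\sum_iv_ik(x_i,x)\le\|g_x\|_k+\sqrt n\|v\|\le(1+\sqrt n/\sigma)\sigma_n(x)$. The upper bound is the prior standard deviation.

(c) Lemmas 5.3 and 5.4 of [17] bound the sum of sequential variances by $2/\log(1+\sigma^{-2})$ times the information gain. Apply this to all queries, and then to the queries in $Q$, noting that deleting observations increases variances. Fischer's inequality gives $\gamma_T\le M\Gamma_T$.

(d) The quadratic form is $\int|\sum_iw_ie^{\mathrm i\omega\cdot z_i}|^2S(\omega)\,d\omega$ with distinct $z_i\in\mathbb Z^d$. The $2\pi$-periodisation of $S$ lies between two positive constants, so Parseval's identity gives the first claim. The second follows from (4). ∎

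The next lemma uses the conjugation method of Combes and Thomas [6].

**Lemma 4 (Locality).** *Let $k$ be $k^\theta$, or $ak_{\rm SE}^\theta+k_{\rm SE}^h$ with $0\le a\le T$ and $h\le\theta$. There is a constant $C_0$, depending only on $d,\sigma,\kappa$, such that for any $n\le T$ points,*
$$|v_i(x)|\le T^{-10}\quad\text{whenever }|(x_i-x)_j|>\rho\theta_j\text{ for some }j.$$

*Proof.* Rescale so that $\theta=(1,\dots,1)$. Fix $j$ and take $\eta=\pm c'L^{-1/2}$, with $c'$ small. Shifting the contour in $\omega_j$ gives
$$\kappa(z)e^{\eta z_j}=\int e^{\mathrm i\omega\cdot z}S(\omega+\mathrm i\eta e_j)\,d\omega .$$
The left side is therefore bounded by a constant. Moreover, for real $w$,
$$\sum_{i,l}w_iw_l\,\kappa(x_i-x_l)e^{\eta(x_i-x_l)_j}=\int\Big|\sum_iw_ie^{\mathrm i\omega\cdot x_i}\Big|^2\operatorname{Re}S(\omega+\mathrm i\eta e_j)\,d\omega.\tag{6}$$

For the Matérn kernel and $\eta^2\le s$, the argument of $2s-\eta^2+|\omega|^2+2\mathrm i\eta\omega_j$ is at most $|\eta|/\sqrt s$ in modulus. So (6) is non-negative once $(s+d/2)|\eta|/\sqrt s\le\pi/2$.

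For the SE kernel, $\operatorname{Re}S(\omega+\mathrm i\eta e_j)=e^{\eta^2/2}\cos(\eta\omega_j)S(\omega)$. This is negative only if $|\omega_j|>\pi/(2|\eta|)$. By the Gaussian tail bound, (6) is at least $-4Te^{-1/\eta^2}\|w\|^2$. The same estimates hold for $k^h_{\rm SE}$, because rescaling replaces $\eta$ by $\eta h_j$.

Let $\mathbf U=\operatorname{diag}(e^{\eta(x_i-x)_j})$, and choose $c'$ so that $8T^2e^{-1/\eta^2}\le\sigma^2/2$. In every case,
$$w^{\mathsf T}(\mathbf U\mathbf K\mathbf U^{-1}+\sigma^2\mathbf I)w\ge\tfrac12\sigma^2\|w\|^2.$$
Now $(\mathbf U\mathbf K\mathbf U^{-1}+\sigma^2\mathbf I)\mathbf Uv=\mathbf U\mathbf k(x)$, and the entries of the right side are at most $CT$. Taking $w=\mathbf Uv$ yields $\|\mathbf Uv\|\le CT^{3/2}$. Using both signs of $\eta$, the weights in question are at most $CT^{3/2}e^{-c'C_0L}$. This is at most $T^{-10}$ for large $C_0$. ∎

We enlarge $C_0$ so that also $\mathbb P(|Z|_\infty>\rho)\le T^{-20}$ for $Z\sim\mathcal N(0,\mathbf I_d)$.

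**Lemma 5.** *The following hold for the SE kernel.*

*(a) $\|\mathcal G_h\psi\|_h^2\le\|\psi\|_{L^2}^2/\operatorname{vol}(h)$.*

*(b) Let $\|\psi\|_\infty\le B$. On any box with sides $l_j$, the blur $\mathcal G_h\psi$ is within $BT^{-20}$ of some $g$ with $\|g\|_h\le B\prod_j(l_j/h_j+2\rho)^{1/2}$.*

*(c) If $\theta\ge2h$, every $g\in\mathcal H_\theta$ equals $\mathcal G_h\psi$ for some $\psi$ with $\|\psi\|_\infty\le2^{d/4}\|g\|_\theta$.*

*Proof.* (a) Rescale to $h=(1,\dots,1)$. Then $\mathcal G_h\psi=(2\pi)^{-d/2}\kappa*\psi$, and $\|\kappa*\psi\|_h^2=\langle\psi,\kappa*\psi\rangle_{L^2}\le(2\pi)^{d/2}\|\psi\|^2_{L^2}$.

(b) Enlarge the box by $\rho h_j$ on each side, set $\psi$ to zero outside it, and apply (a).

(c) Write $g(x)=\mathbb E[\hat g(\omega)e^{\mathrm i\omega\cdot x}]$, where the $\omega_j\sim\mathcal N(0,\theta_j^{-2})$ are independent and $\mathbb E|\hat g(\omega)|^2=\|g\|_\theta^2$. Define $\psi$ by multiplying $\hat g$ by $e^{|h\omega|^2/2}$. Then apply Cauchy–Schwarz with $\mathbb Ee^{|h\omega|^2}=\prod_j(1-2h_j^2/\theta_j^2)^{-1/2}\le2^{d/2}$. ∎

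### A.3 Confidence bounds

Let $N_t$ be the largest number of the first $t$ queries that lie in one cell. For $J\in\{1,2,4,\dots\}^d$, consider the block of $\prod_j(2J_j+1)$ tiles centred on a cell $Q$. Let $m_t^J(Q)$ be the average number of the first $t$ queries per tile of this block.

For Theorem 2 define the *load* by $m_t=m_t^{(1,\dots,1)}$. For Theorem 1 let $m_t$ be the maximum of $m_t^J$ over all $J$ with entries at most $2T$. We write $m_t(x)$ for the load of the cell containing $x$. Loads are non-decreasing in $t$, and $\sum_Qm^J_T(Q)\le T$ for each $J$. Hence
$$m_t(Q)\le N_t,\qquad\sum_Qm_T(Q)\le AT,\tag{7}$$
with $A=1$ for Theorem 2 and $A=CL^d$ for Theorem 1.

Local confidence widths are usually obtained by fitting separate models on a partition [8, 14]. Lemma 4 provides them for a single global posterior.

**Proposition 1.** *Under the assumptions of Theorem 2, for all $t\le T$, $x\in\mathcal X$ and $\theta\in[\theta^L,\theta^U]$,*
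$$|\mu_{t-1}(x)-f(x)|\le\xi+C\big(\beta_t+\xi\sqrt{m_{t-1}(x)}\big)\sigma_{t-1}(x).$$
*Under the assumptions of Theorem 1, the same holds for the kernel $k^h_{\rm SE}$, with $\xi$ replaced by $\xi'=\xi+BT^{-20}$.*

*Proof.* Let $g$ approximate $f$ on $W(x)$. For Theorem 1, Lemma 5(b) supplies $g$, with $\|g\|_h\le B(4\rho)^{d/2}\le C\beta$. Decompose
$$\mu_{t-1}(x)-f(x)=(g-f)(x)-\langle g,g_x\rangle_k+\sum_iv_i(f-g)(x_i)+\sum_iv_i\epsilon_i.$$
The first term is at most $\xi$ in modulus. The second is at most $C\beta_1\sigma_{t-1}(x)$, by (5) and Lemma 3(a).

The window holds at most $3^dm_{t-1}(x)$ queries. By Cauchy–Schwarz and (5), they contribute at most $C\xi\sqrt{m_{t-1}(x)}\,\sigma_{t-1}(x)$ to the third term.

In the fourth term, write $v_i=g_x(x_i)/\sigma^2$ and apply (3) to each of the at most $3^d$ cells meeting $W(x)$. Since $\lambda\le\sigma^2$, (5) and Lemma 3(a) bound their contribution by $C\beta_t\sigma_{t-1}(x)$.

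By Lemma 4, all remaining summands total at most $C\beta_1T^{-8}$. Lemma 3(b) absorbs this quantity. ∎

**Proposition 2.** *Under the assumptions of Theorem 1, let $n_0<t\le T$, $0\le a\le T$ and $\theta\ge\theta^L$. For all $x\in\mathcal X$, the posterior of $ak^\theta_{\rm SE}+k^h_{\rm SE}$ satisfies $\sigma^\circ_{t-1}(x)\le\sigma_{t-1}(x)\le C\sigma^\circ_{t-1}(x)$ and*
$$|\mu_{t-1}(x)-f(x)|\le\xi'+CL^{2d}\big(\beta+\xi'\sqrt{m_{t-1}(x)}\big)\sigma^\circ_{t-1}(x).$$

*Proof.* Fix $x$. Let $v$ and $v^\circ$ be the weights of the sum kernel and of $k^h$. Put
$$u=\sigma^\circ_{t-1}(x),\qquad\ell(g)=g(x)-\sum_iv_i^\circ g(x_i),\qquad b_j=\min(\theta_j,1),\qquad V=\prod_j\frac{b_j}{h_j}.$$
Then $b_j\ge L^4h_j$ and $L^{4d}\le V\le T$. By (5), $|\ell(g)|\le u\|g\|_h$ and $\|v^\circ\|_1\le C\sqrt T$.

*Step 1: the grid controls $\ell$ on $\mathcal H_\theta$.* Write $\|g\|_{\rm grid}^2=\sum_{i\le n_0}g(x_i)^2$. We claim that, for all $g\in\mathcal H_\theta$,
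$$|\ell(g)|\le CuL^{2d}V^{-1/2}\|g\|_{\rm grid}+CT^{-9}\|g\|_\theta.\tag{8}$$

The box $\Omega=\{x'\in\mathcal X:|(x'-x)_j|\le b_j\text{ for all }j\}$ has sides at least $b_j$ and contains $W(x)$. Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $p-1$. For $x'\in\Omega$, the spectral representation bounds the $p$-th derivative of $g$ in the direction $x'-x$ by
$$\|g\|_\theta\big(\mathbb E(\omega\cdot(x'-x))^{2p}\big)^{1/2}\le\|g\|_\theta\big((2d)^pp!\big)^{1/2}.$$
Hence, on $\Omega$,
$$|g-P|\le\big((2d)^p/p!\big)^{1/2}\|g\|_\theta\le e^{-p/2}\|g\|_\theta\le T^{-10}\|g\|_\theta.$$

Let $H=\max_\Omega|P|$. Markov's inequality for polynomials gives $|\partial_jP|\le2p^2H/b_j$ on $\Omega$. So $|P|\ge H/2$ on a sub-box with sides $b_j/(4dp^2)\ge h_j$. This sub-box contains at least $V/(8dp^2)^d$ grid points. Therefore
$$H\le CL^dV^{-1/2}\|g\|_{\rm grid}+2T^{-10}\|g\|_\theta.\tag{9}$$

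Iterate Markov's inequality and sum the Taylor series of $P$ at $x$. By (2), for $z\in\mathbb C^d$,
$$|P(x+hz)|\le H\exp\Big(\sum_j2p^2h_j|z_j|/b_j\Big)\le He^{|z|_1/\rho}.$$
Define the real polynomial $\tilde P(x')=\mathbb EP(x'+\mathrm ihZ)$. The mean value property in each complex coordinate gives $\mathcal G_h\tilde P=P$. Also $|\tilde P(x+hz)|\le CHe^{|z|_1/\rho}$.

Let $\tilde g$ be the blur of $\tilde P$ truncated to $\{x+hz:|z|_\infty\le2\rho\}$. Lemma 5(a) gives $\|\tilde g\|_h\le CH\rho^{d/2}$. On $W(x)$, Cauchy–Schwarz gives
$$|P-\tilde g|\le CH\,\mathbb E\big[e^{|Z|_1/\rho}\mathbf 1\{|Z|_\infty>\rho\}\big]\le CHT^{-10}.$$
To bound $\ell(g-\tilde g)$, use $\|v^\circ\|_1\le C\sqrt T$ inside $W(x)$ and Lemma 4 outside. We obtain
$$|\ell(g)|\le u\|\tilde g\|_h+CT^{-9}\big(H\rho^{d/2}+\|g\|_\theta\big).$$
Since $u\ge cT^{-1/2}$ and $\rho^{d/2}\le CL^d$, substituting (9) proves (8).

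*Step 2: the weights change little.* We dualise (8), as in the norming-set method [9]. By the Hahn–Banach theorem, a functional dominated by a sum of two seminorms is a sum of two functionals, each dominated by one of them. So there is a vector $w'$, supported on the grid, with $\|w'\|\le CuL^{2d}V^{-1/2}$ and
$$\Big|\ell(g)-\sum_iw'_ig(x_i)\Big|\le CT^{-9}\|g\|_\theta\qquad(g\in\mathcal H_\theta).$$

For the sum kernel, the objective in (4) at the point $v^\circ+w$ equals $u^2+E(w)^2$, where
$$E(w)^2=w^{\mathsf T}(\mathbf K^h+\sigma^2\mathbf I)w+a\Big\|k^\theta(x,\cdot)-\sum_i(v_i^\circ+w_i)k^\theta(x_i,\cdot)\Big\|_\theta^2.$$
From now on let $w=v-v^\circ$, which is the minimiser, and let $E=E(w)$. Lemma 3(d) gives $E^2\le E(w')^2\le C\|w'\|^2+CT^{-17}$. Since $u^2/V\ge cT^{-2}$,
$$E\le CuL^{2d}V^{-1/2}\le Cu.\tag{10}$$
As $\sigma_{t-1}(x)^2=u^2+E^2$, the variance claim follows.

*Step 3: the mean changes little.* The two posterior means differ by $\sum_iw_if(x_i)+\sum_iw_i\epsilon_i$. By Lemma 4, $|w_i|\le2T^{-10}$ outside
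$$\Omega'=\{x'\in\mathcal X:|(x'-x)_j|\le\rho b_j\text{ for all }j\}.$$
Let $J_j$ be the least power of two that is at least $b_j/h_j$. The corresponding block covers $\Omega'$. So $\Omega'$ meets at most $5^dV$ cells and holds at most $5^dVm_{t-1}(x)$ queries.

By Lemma 5(b), $f$ is within $\xi'$ on $\Omega'$ of some $\tilde f$ with $\|\tilde f\|_h\le C\rho^{d/2}\sqrt V\le C\beta\sqrt V$. The definition of $E$ gives $|\sum_iw_i\tilde f(x_i)|\le E\|\tilde f\|_h$ and $\|w\|\le E/\sigma$. Thus
$$\Big|\sum_iw_if(x_i)\Big|\le C\sqrt V E\big(\beta+\xi'\sqrt{m_{t-1}(x)}\big)+C\beta T^{-8}.\tag{11}$$

For the noise, (5) gives $\sigma^2w_i=g_1(x_i)-g_2(x_i)$, where
$$g_1=a\Big(k^\theta(x,\cdot)-\sum_lv_lk^\theta(x_l,\cdot)\Big),\qquad g_2=\sum_lw_lk^h(x_l,\cdot).$$
These satisfy $\|g_1\|_\theta\le\sqrt TE$ and $\|g_2\|_h\le E$. Apply Lemma 5(c) to $g_1$, and then Lemma 5(b) on the whole cube. By (2), this yields $g_3\in\mathcal H_h$ with
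$$\|g_3\|_h\le CTE,\qquad|g_3(x_i)-\sigma^2w_i|\le CT^{-9}E\quad\text{for all }i.$$
Apply (3) to $g_3$, recalling that $\lambda=T^{-4}$ and $|\epsilon_i|\le CT\beta$. In each cell,
$$\Big|\sum_{x_i\in Q}w_i\epsilon_i\Big|\le C\beta\Big(\frac ET+\Big(\sum_{x_i\in Q}w_i^2\Big)^{1/2}\Big).$$
Sum over the cells meeting $\Omega'$, using Cauchy–Schwarz and $V\le T$. Use $|w_i|\le2T^{-10}$ in the other cells. This gives
$$\Big|\sum_iw_i\epsilon_i\Big|\le C\beta\sqrt VE+C\beta T^{-8}.\tag{12}$$

By (10), $\sqrt VE\le CL^{2d}u$, whatever the value of $\theta$. Adding (11) and (12) to the bound of Proposition 1 for $k^h$ completes the proof. ∎

### A.4 Properties of the expected improvement acquisition function

The next lemma adapts Lemma 8 of [5] and Lemmas 9 and 10 of [21] to averages.

**Lemma 6.** *Let $x_t$ maximise the average of at most $T$ functions of the form (1), with a common scale $\nu$. Suppose that every model has $cT^{-1/2}\le\sigma_{t-1}\le C$. Then one of the models satisfies both*
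$$\mu^+-\mu_{t-1}(x_t)\le C\sqrt L\,\nu\sigma_{t-1}(x_t)\tag{13}$$
*and, for every $z_0\ge0$,*
$$\mu_{t-1}(x^*)+z_0\nu\sigma_{t-1}(x^*)\le\mu^++\nu\sigma_{t-1}(x_t)/\Phi(-z_0).\tag{14}$$

*Proof.* At a maximiser of one model's mean, the average is at least $c\nu T^{-3/2}$. The average at $x_t$ is at least this value, and at least the average at $x^*$. So some model has
$$2\alpha(x_t)\ge\alpha(x^*)+c\nu T^{-3/2}.$$
For this model put $z=(\mu_{t-1}(x_t)-\mu^+)/(\nu\sigma_{t-1}(x_t))\le0$. Then $\alpha(x_t)\le\nu\sigma_{t-1}(x_t)\phi(z)$. Hence $\phi(z)\ge cT^{-3/2}$, which gives (13).

Restricting the expectation in (1) to $\{Z\ge z_0\}$ gives
$$\Phi(-z_0)\big(\mu_{t-1}(x^*)-\mu^++z_0\nu\sigma_{t-1}(x^*)\big)\le\alpha(x^*)\le2\phi(0)\nu\sigma_{t-1}(x_t).$$
Since $2\phi(0)<1$, this proves (14). ∎

### A.5 Proof of the main results

The next proposition bounds the incumbent from below by an average over past queries. A related device is used in [20] to prove asymptotic optimism.

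**Proposition 3.** *Let $\bar\beta_t\ge1$ be non-decreasing and let $\zeta\ge0$. Suppose that each round $t>n_0$ maximises an average as in Lemma 6, with $c_1\bar\beta_t\le\nu_t\le c_2\bar\beta_t$. Suppose also that each of its models satisfies, for all $x$,*
$$cT^{-1/2}\le\sigma_{t-1}(x)\le C\sigma^\circ_{t-1}(x),$$
$$|\mu_{t-1}(x)-f(x)|\le\zeta+C\big(\bar\beta_t+\zeta\sqrt{m_{t-1}(x)}\big)\sigma_{t-1}(x).\tag{15}$$
*Then, with $A$ as in (7),*
$$R_T\le C\bar\beta_T\sqrt{L\gamma_TT}+C\zeta T\sqrt{L\Gamma_T}\,(L+\sqrt A).$$

*Proof.* Put $e_t=\zeta+\big(\bar\beta_t+\zeta\sqrt{m_{t-1}(x_t)}\big)u_t$. In each round $t>n_0$, use the model supplied by Lemma 6. By (13) and (15),
$$r_t\le f(x^*)-\mu^++C\sqrt L\,e_t.\tag{16}$$

Suppose first that $\zeta\sqrt{N_{t-1}}\le\bar\beta_t$. Then (7) and (15) give $f(x^*)\le\zeta+\mu_{t-1}(x^*)+z_0\nu_t\sigma_{t-1}(x^*)$ for a constant $z_0$. By (14) and (16), $r_t\le C\sqrt Le_t$. The same bound holds for $t\le n_0$, by Lemma 3(d).

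Fix a constant $C_*$ at least as large as those in these bounds, and define the *excess*
$$D_t=\big(r_t-C_*\sqrt L\,e_t\big)_+.$$
It vanishes in the rounds just considered. We claim that, for some $\Delta=C\zeta\sqrt{L\Gamma_T}$ and every integer $l\ge0$,
$$N_{t-1}<2^l\quad\Longrightarrow\quad D_t\le l\Delta.\tag{17}$$

If $l=0$, then $N_{t-1}=0$ and $D_t=0$. Assume (17) for $l$. It suffices to treat a round $t>n_0$ with $2^l\le N_{t-1}<2^{l+1}$ and $\bar\beta_t<\zeta\sqrt{N_{t-1}}$.

Consider the first cell to receive $2^l$ queries, and let $\mathcal I$ be the set of rounds of those queries. Every $i\in\mathcal I$ has $i<t$ and $N_{i-1}<2^l$. Hence $D_i\le l\Delta$.

Put $\bar e_i=\zeta(1+2^{l/2}u_i)$. Since $\bar\beta_i\le\bar\beta_t<\zeta2^{(l+1)/2}$, (7) gives $e_i\le C\bar e_i$. The model of round $t$ has $\sigma_{t-1}(x_i)\le C\sigma^\circ_{t-1}(x_i)\le Cu_i$. So (15) gives $|\mu_{t-1}(x_i)-f(x_i)|\le C\bar e_i$. For every $i\in\mathcal I$, therefore,
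$$f(x^*)-\mu^+\le f(x^*)-\mu_{t-1}(x_i)\le r_i+C\bar e_i\le l\Delta+C\sqrt L\,\bar e_i.$$
These queries share a cell. By Lemma 3(c) and Cauchy–Schwarz, the average of $\bar e_i$ over $\mathcal I$ is at most $C\zeta\sqrt{\Gamma_T}$. No constant here depends on $l$. Together with (16), this gives $D_t\le(l+1)\Delta$, which proves (17).

Since $N_{t-1}<T$, we conclude that $D_t\le CL\Delta$ for all $t$. It remains to sum $e_t$. Lemma 3(c) gives $\sum_tu_t\le C\sqrt{\gamma_TT}$. If cell $Q$ receives $n_Q$ queries in total, then Lemma 3(c) and (7) give
$$\sum_t\sqrt{m_{t-1}(x_t)}\,u_t\le C\sum_Q\sqrt{m_T(Q)\,n_Q\Gamma_T}\le CT\sqrt{A\Gamma_T}.$$
Substitute these bounds into $R_T\le\sum_t(D_t+C_*\sqrt Le_t)$. ∎

**Proof of Theorem 1.** By Proposition 2 and Lemma 3(b), Proposition 3 applies with $\bar\beta_t=L^{2d}\beta$, $\zeta=L^{2d}\xi'$ and $A=CL^d$. Lemma 1 gives $\Gamma_T\le CL^{2d+1}$. Also $\gamma_T\le M\Gamma_T$, where
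$$M\le\prod_j\Big(1+\frac1{\rho h_j}\Big)\le\frac{CL^{5d/2}}{\operatorname{vol}(\theta^L)}.$$
Hence
$$R_T\le CL^{21d/4+1}\sqrt{T\log(eT/\delta)/\operatorname{vol}(\theta^L)}+CL^{4d+1}\xi'T.$$
The first term absorbs the contribution of $\xi'-\xi=BT^{-20}$. ∎

**Proof of Theorem 2.** By Proposition 1 and Lemma 3(a, b), Proposition 3 applies with $\bar\beta_t=\beta_t$, $\zeta=\xi$ and $A=1$. ∎

**Proof of Corollary 1.** We may assume that $T$ exceeds a constant.

(a) Lemma 5(c) gives the hypothesis of Theorem 1 with $\xi=0$ and $B=2^{d/4}\|f\|_{\theta^*}$.

(b) We use the approximation of Eberts and Steinwart [7]. Let $f_0$ be the smooth function, let $\mathcal G^{(j)}_z$ denote the blur of width $z$ in coordinate $j$, and put
$$\mathcal T_j=\sum_{l=1}^r(-1)^{l+1}\binom rl\mathcal G^{(j)}_{lh_j}.$$
Up to sign, $f_0-\mathcal T_jf_0$ is the expected $r$-th difference with step $h_jZ$. So $\|f_0-\mathcal T_jf_0\|_\infty\le Ch_j^{s_j}$.

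Each $\mathcal T_j$ is the composition of $\mathcal G^{(j)}_{h_j}$ with a combination of blurs whose operator norm on bounded functions is at most $2^r$. All these operators commute. Hence $\mathcal T_1\cdots\mathcal T_df_0=\mathcal G_h\psi$ with $\|\psi\|_\infty\le2^{rd}F$. Telescoping gives
$$|f-\mathcal G_h\psi|\le\xi_0+C\sum_jh_j^{s_j}\le\xi_0+CT^{-1/(2+q)}\quad\text{on }\mathcal X.$$
Since $\operatorname{vol}(\theta^L)=T^{-q/(2+q)}$, Theorem 1 gives the stated rate.

For a Matérn kernel with any length scales, each frequency $\omega_j$ has density $O(|\omega_j|^{-2s-1})$. For $r>s$, Cauchy–Schwarz bounds the $r$-th difference of $f$ with step $z$ by
$$\|f\|\big(\mathbb E\min(2,|z\omega_j|)^{2r}\big)^{1/2}\le C|z|^s.$$
So $f$ has smoothness $(s,\dots,s)$ after enlarging $F$, and $q=d/s$.

(c) Use the same approximation with $h=\theta^U$. Lemma 5(b) gives approximants on the windows with norm at most $C\rho^{d/2}$. Lemma 1 gives $\Gamma_T\le CL^{2d+1}$, and $M\le2^dT^{q/(2+q)}$. Apply Theorem 2 with $\beta_t$ a large constant multiple of $L^d\log^{1/2}(eT/\delta)$, and use $\gamma_T\le M\Gamma_T$. ∎

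Finally, the standard construction of [15] shows that the dependence on $\theta^L$ cannot be improved.

**Proposition 4.** *Let $\mathcal X=[0,1]^d$, $\theta^L\in(0,1]^d$ and $C\le1/\operatorname{vol}(\theta^L)\le T$, and let the noise be $\mathcal N(0,\sigma^2)$. For every algorithm, some $f$ in the SE space $\mathcal H_{\theta^L}$ with $\|f\|_{\theta^L}\le1$ has $\mathbb ER_T\ge c\sqrt{T/\operatorname{vol}(\theta^L)}$.*

*Proof.* Let $z_1,\dots,z_n$ be the grid of spacing $\theta^L$, so that $1/\operatorname{vol}(\theta^L)\le n\le2^dT$. Put $f_l=\eta\,k^{\theta^L}(z_l,\cdot)$ with $\eta=c'\sqrt{n/T}\le1$. Then $\sum_lf_l\le C\eta$ and $\sum_lf_l^2\le C\eta^2$ everywhere.

Let $\mathbb P_l$ be the law of the run under $f_l$, and let $\mathbb P_0$ be its law under the zero function. The chain rule gives $\sum_l\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le CT\eta^2$. By the inequalities of Pinsker and Jensen,
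$$\frac1n\sum_l\mathbb E_l\sum_{t\le T}f_l(x_t)\le T\eta\Big(\frac Cn+C\eta\sqrt{T/n}\Big)\le\frac{T\eta}2$$
when $n$ is large and $c'$ is small. Since $\max f_l=\eta$, some $f_l$ has expected regret at least $T\eta/2$. ∎
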